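\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\begin{document}

\title{The approximation rate of ReLU networks\\ with two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks of width $N$ and sufficiently large fixed depth approximate $\beta$-smooth functions of $d$ variables at the rate $(N^2\log N)^{-\beta/d}$, roughly the square of the rate for one hidden layer. The known multivariate constructions that double the exponent use at least three hidden layers. We show that two are enough. For all $d\geq3$ and $\beta>0$, the worst-case uniform error of networks with two hidden layers has the exact order $(N^2\log N)^{-\beta/d}+N^{-4}$. For $d=2$ we determine it up to logarithmic factors. The proof rests on a Kolmogorov-Arnold representation that holds on Cantor-type subsets of the domain. Its interior functions are linear, so that its outer functions can be placed in the first hidden layer.
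\end{abstract}

\paragraph{Keywords:} ReLU networks; two hidden layers; approximation rates; Kolmogorov-Arnold representation; discrete tomography.

\section{Introduction}

How much does a neural network gain from its second hidden layer? The question is a classical one in approximation theory, see Section 7 of \cite{Pinkus}. To make it quantitative, let $\sigma(x)=\max(x,0)$ and denote by $\mN_N$ the set of functions
\begin{align*}
\bx\mapsto c_0+\sum_{j=1}^N c_j\,\sigma\Big(b_j+\sum_{i=1}^N b_{ji}\,\sigma(\bw_i^\top\bx+a_i)\Big)
\end{align*}
with arbitrary real parameters. For $\beta>0$, let $\mC^\beta$ be the H\"older ball on $[0,1]^d$. It consists of the functions whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by one, those of the highest order being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one. We ask for the order of
\begin{align*}
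E_N:=\sup_{f\in\mC^\beta}\ \inf_{g\in\mN_N}\|f-g\|_{L^\infty([0,1]^d)}.
\end{align*}

One hidden layer with $N$ units has of the order of $N$ parameters and reaches the error $N^{-\beta/d}$ if $\beta<(d+3)/2$ \cite{YangZhou}. A second layer raises the number of parameters to the order $N^2$. If all of them can be put to use, the exponent should double. For $d=1$ this is known \cite{SYZ19,DDFHP}. For $d>1$ and $\beta\leq1$, Shen, Yang and Zhang \cite{SYZ19} obtain the rate $N^{-2\beta/d}$ in $L^1$ with three hidden layers. Uniform bounds and higher smoothness have been treated with deeper networks \cite{LSYZ,SYZ22}. The strongest result is due to Nagler \cite{Nagler}. It gives $(N^2\log N)^{-\beta/d}$ for all $\beta$ and $d$ at a sufficiently large constant depth, and no fixed depth does better. To our knowledge, even the exponent of $E_N$ has remained open in general dimension.

The obstacle is visible in the Kolmogorov-Arnold (KA) representation \cite{Kolmogorov}, in the form found by Schmidt-Hieber \cite{SH},
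\begin{align}
f(x_1,\ldots,x_d)=g\Big(3\sum_{p=1}^d3^{-p}\phi(x_p)\Big).
\label{eq.SH}
\end{align}
Here the interior function writes the digits of all coordinates into a single number, which lies in the Cantor set. The gaps of this set keep different digit strings apart, and the outer function $g$ can be interpolated linearly across them. Reading the digits costs at least one hidden layer. An outer function with $N^2$ pieces costs two more layers of width $N$. This is one layer too many.

We keep the digits and the gaps of \eqref{eq.SH}, but move the Cantor set into the domain. On a set of points for which a block of digits is prescribed, \emph{linear} forms already store the leading digits and leave gaps between their values. On such a set the interior function costs no layer. We show that one and the same first hidden layer can look up an arbitrary table of order $N$ values on each of these sets. The second hidden layer then selects the set that contains the input. The outcome is
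\begin{align}
E_N\asymp(N^2\log N)^{-\beta/d}+N^{-4}\qquad\text{for all } d\geq3,\ \beta>0.
\label{eq.rate}
\end{align}
In particular, two hidden layers are as good as any fixed number of layers if $\beta<2d$. For $d=2$ and $\beta\leq4$ our bounds differ by logarithmic factors. We make no claim about the size of the weights.

Section \ref{sec.KA} derives the representation and Section \ref{sec.ReLU} proves \eqref{eq.rate}. The origins of the auxiliary techniques are discussed in Section \ref{sec.lit}. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $\beta$. Piecewise linear functions are always continuous.

\section{A KA representation with linear interior functions}\label{sec.KA}

Let $d\geq2$, fix an integer base $H\geq1$ and write $\mA:=\{0,\ldots,H-1\}^d$ for the set of digit vectors. Two digits can be stored in the number $a_1+Ha_2$. Storing all $d$ digits in this way requires coefficients up to $H^{d-1}$, and for $d\geq3$ these magnify the later digits of the input too much. We use instead several linear forms with coefficients at most $H$, given by the $H^{d-2}$ vectors
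\begin{align*}
\mW:=\big\{(1,H,w_3,\ldots,w_d)^\top:\ w_3,\ldots,w_d\in\{0,\ldots,H-1\}\big\}.
\end{align*}

\begin{lem}\label{lem.discrete}
For every $v:\mA\to\R$ there are functions $\gamma_\bw:\Z\to\R$ such that
\begin{align*}
v(\ba)=\sum_{\bw\in\mW}\gamma_\bw(\bw^\top\ba)\quad\text{for all }\ba\in\mA.
\end{align*}
\end{lem}

\begin{proof}
The functions of this form are a subspace of $\R^\mA$. Let $\mu$ be orthogonal to it and fix $t>1$. Testing $\mu$ against $\ba\mapsto t^{\bw^\top\ba}$ for all $\bw\in\mW$ shows that the polynomial
\begin{align*}
(s_3,\ldots,s_d)\mapsto\sum_{a_3,\ldots,a_d}\Big(\sum_{a_1,a_2}\mu(\ba)\,t^{a_1+Ha_2}\Big)s_3^{a_3}\cdots s_d^{a_d}
\end{align*}
vanishes on the grid $\{1,t,\ldots,t^{H-1}\}^{d-2}$. Its degree in each variable is less than $H$, so all the inner sums are zero. For $d=2$ this is immediate. Since $t>1$ is arbitrary and the exponents $a_1+Ha_2$ are distinct, $\mu=0$.
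\end{proof}

Next we replace each lattice point by a small box. The union of the boxes looks like the first stage in the construction of a Cantor set, and its images under the forms in $\mW$ still have gaps. We call a linear space $V$ a \emph{first layer of size $n$} if it is spanned by the constants and at most $n$ functions of the form $\bx\mapsto\sigma(\bw^\top\bx+a)$.

\begin{thm}\label{thm.KA}
There is a first layer $V_H$ of size $25dH^d$ with the following property. Let $R\subset[-1,1]^d$ be an axis-parallel box whose first side has length at most $1/8$ and whose other sides have length at most $1/(8dH)$. For every $v:\mA\to\R$ there are univariate functions $g_\bw$ such that
\begin{align*}
h(\bxi):=\sum_{\bw\in\mW}g_\bw(\bw^\top\bxi)
\end{align*}
belongs to $V_H$ and satisfies $h(\bxi)=v(\ba)$ for all $\ba\in\mA$ and $\bxi\in\ba+R$.
\end{thm}

\begin{proof}
Let $V_H$ be spanned by the constants and the functions $\sigma(\bw^\top\bxi-\theta)$ with $\bw\in\mW$, $\theta\in\frac14\Z$ and $|\theta|\leq3dH^2$. There are $H^{d-2}(24dH^2+1)$ such functions.

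Fix $\bw\in\mW$. On $R$, the form $\bw^\top\bxi$ is bounded in absolute value by $dH$ and varies by at most $1/8+(d-1)H/(8dH)\leq1/4$. Its values therefore lie in an interval $[\theta_\bw,\theta_\bw+1/2]$ with $\theta_\bw\in\frac14\Z$ and $|\theta_\bw|\leq dH+1/4$. Take $\gamma_\bw$ from Lemma \ref{lem.discrete} and set
\begin{align*}
g_\bw:=\gamma_\bw(i)\quad\text{on }[i+\theta_\bw,\,i+\theta_\bw+1/2],\qquad i=0,\ldots,dH^2.
\end{align*}
Interpolate linearly across the gaps and extend by constants on both sides. All knots of $g_\bw$ lie in $\frac14\Z\cap[-3dH^2,3dH^2]$, whence $h\in V_H$. If $\bxi\in\ba+R$, then $\bw^\top\bxi$ lies in the interval with index $i=\bw^\top\ba$. Thus $g_\bw(\bw^\top\bxi)=\gamma_\bw(\bw^\top\ba)$, and summing over $\bw$ gives $v(\ba)$.
\end{proof}

The size of $V_H$ has the same order as the number of entries in the table $v$. More importantly, $V_H$ does not depend on the position of $R$. Each unit of a second hidden layer can thus have its own box and its own table. Between the boxes, however, we have no control over $h$. The second layer has to cancel these values exactly.

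\section{Two hidden layers and the KA representation}\label{sec.ReLU}

For a first layer $V$, let $\Sigma_n(V)$ be the closure of
\begin{align*}
\Big\{c_0+\sum_{j=1}^nc_j\sigma(h_j):\ c_j\in\R,\ h_j\in V\Big\}
\end{align*}
in the uniform norm on the cube under consideration. Taking the closure does not change approximation errors. Sizes add up under sums, since $\Sigma_n(V)+\Sigma_{n'}(V')\subset\Sigma_{n+n'}(V+V')$.

We start with two general tools. The first is a variant of the univariate constructions in \cite{DDFHP,SYZ19}.

\begin{lem}\label{lem.uni}
Let $Q_1,Q_2$ be positive integers and let $s$ be piecewise linear on a compact interval with integer endpoints, with knots in $(Q_1Q_2)^{-1}\Z$. Then $s=\sum_{j=1}^{6Q_2}c_j\sigma(\alpha_j)$, where $c_j\in\{-1,1\}$ and the $\alpha_j$ are piecewise linear with knots in $Q_1^{-1}\Z$.
\end{lem}

\begin{proof}
By rescaling we may take $Q_1=1$. For $n\in\Z$ and $1\leq i\leq Q_2$, let $\Lambda_{n,i}$ be the hat function with support $[n-1,n+i/Q_2]$ and peak value one at $n$. If $i<Q_2$, its only non-integer knot is $n+i/Q_2$. Subtracting multiples of these hats removes all non-integer knots of $s$, and the remainder is a combination of the $\Lambda_{n,Q_2}$. Hence $s$ is a linear combination of the $\Lambda_{n,i}$.

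Group the terms by $i$, by $n$ modulo $3$ and by the sign of the coefficient. Up to sign, each of the $6Q_2$ groups is a sum $\sum_n\lambda_n\Lambda_{n,i}$ over one residue class, with $\lambda_n\geq0$. It equals $\sigma(\alpha)$ for the function $\alpha$ with integer knots that takes the values $0$, $\lambda_n$ and $\lambda_n(1-Q_2/i)$ at $n-1$, $n$ and $n+1$.
\end{proof}

The second tool allows the input of a unit in the second layer to be glued together from several elements of $V$.

\begin{lem}\label{lem.glue}
On each axis of $[0,m]^d$, color the intervals $[j,j+1]$ with at most $\kappa$ colors, giving neighbors different colors. The color of a unit cube is the tuple of the colors of its sides. Suppose that the first layer $V$ contains all piecewise linear functions of one coordinate with knots in $\frac12\Z$. Let $A$ be continuous on $[0,m]^d$, and suppose that for each color $\chi$ some $A_\chi\in V$ agrees with $A$ on all closed unit cubes of color $\chi$. Then $\sigma(A)\in\Sigma_{(2\kappa)^d}(V)$.
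\end{lem}

\begin{proof}
On each axis, give the point $j\in\{1,\ldots,m-1\}$ the color of $[j,j+1]$. For every color we form two sets $U$. The union of the intervals of this color gets the sign $\operatorname{sgn}(U)=1$, and the set of points of this color gets the sign $-1$. Empty sets are dropped. For $K>0$, $a\leq K/3$ and $u\in[0,m]$,
\begin{align}
\sum_U\operatorname{sgn}(U)\,\sigma\big(a-K\operatorname{dist}(u,U)\big)=\sigma(a).
\label{eq.incl}
\end{align}
Indeed, only sets at distance less than $1/3$ from $u$ contribute. If none of the points $1,\ldots,m-1$ is that close, the only such set comes from the interval containing $u$. Otherwise there are three, coming from $[j-1,j]$, $\{j\}$ and $[j,j+1]$. One of the two intervals contains $u$. The other has the same distance from $u$ as $\{j\}$, so that these two terms cancel.

Now let $U_p$ run through the sets of the $p$-th axis, write $\chi$ for the color of $(U_1,\ldots,U_d)$, and put
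\begin{align*}
G_K(\bu):=\sum_{U_1,\ldots,U_d}\Big(\prod_{p=1}^d\operatorname{sgn}(U_p)\Big)\,\sigma\Big(A_\chi(\bu)-K\sum_{p=1}^d\operatorname{dist}(u_p,U_p)\Big).
\end{align*}
The distance functions have knots in $\frac12\Z$, so $G_K\in\Sigma_{(2\kappa)^d}(V)$. If every $A_\chi$ is replaced by $A$ and $K>3\|A\|_\infty$, then $d$ applications of \eqref{eq.incl} reduce the sum to $\sigma(A)$. The replacement changes a term only within distance $\max(\|A\|_\infty,\|A_\chi\|_\infty)/K$ of $U_1\times\cdots\times U_d$, and by at most $|A-A_\chi|$. The function $A-A_\chi$ is uniformly continuous and vanishes on this product set. Hence $G_K\to\sigma(A)$ uniformly as $K\to\infty$.
\end{proof}

We will expand $f$ in products of hat functions. Let $\Lambda(u):=\sigma(1-|u|)$ and
\begin{align*}
r:=\lceil\beta\rceil,\qquad k:=rd,\qquad P:=2k+1.
\end{align*}
For $\nu\in\{1,\ldots,r\}^d$, and with the convention $0^0=1$, define
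\begin{align*}
\varphi_\nu(\bu):=\prod_{p=1}^d\Lambda(u_p)^{\nu_p}\Lambda(u_p-1)^{r-\nu_p}.
\end{align*}
This function vanishes outside $(-1,1)^d$. The next lemma constructs a \emph{gate}, which approximates a sum of translates of $\varphi_\nu$ where a test function $t$ is zero. Property (i) holds whatever the values of $t$ are. This is what will remove the uncontrolled values in Theorem \ref{thm.KA}.

\begin{lem}\label{lem.gate}
For positive integers $m,Q_1$ there is a first layer $V^0$ of size $\lesssim mQ_1$ with the following property. Let $Q_2$ be a positive integer, $\nu\in\{1,\ldots,r\}^d$, $V\supset V^0$ a first layer and $t\in V$. Let $Z=Z_1\times\cdots\times Z_d$, where each $Z_p\subset\Z$ lies in a single residue class modulo $P$. Then there is $G\in\Sigma_n(V)$ with $n\lesssim Q_2$ such that, for $\bu\in[0,m]^d$,
\begin{itemize}
\item[(i)] $G(\bu)=0$ if $\bu\notin Z+(-1,1)^d$;
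\item[(ii)] $G(\bu)=0$ if $|t(\bu)|\geq1$;
\item[(iii)] $|G(\bu)-\sum_{\bz\in Z}\varphi_\nu(\bu-\bz)|\lesssim(Q_1Q_2)^{-2}$ if $t(\bu)=0$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $V^0$ such that, on $[0,m]^d$, it contains all piecewise linear functions of $\bw^\top\bu$ with knots in $(2Q_1)^{-1}\Z$, for every $\bw\in\{-r,\ldots,r\}^d$. This takes $\lesssim mQ_1$ units.

For each $p$, take $\nu_p$ copies of $\sum_{z\in Z_p}\Lambda(u_p-z)$ and $r-\nu_p$ copies of $\sum_{z\in Z_p}\Lambda(u_p-z-1)$. Collect these functions in a vector $\by(\bu)\in[0,1]^k$. Since $P\geq3$, products of hats belonging to different $z\in Z_p$ vanish. The polarization identity then gives
\begin{align}
\sum_{\bz\in Z}\varphi_\nu(\bu-\bz)=\prod_{i=1}^ky_i(\bu)=\sum_{\beps\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\,\frac{(\beps^\top\by(\bu))^k}{2^kk!}.
\label{eq.polar}
\end{align}
Let $s$ be the piecewise linear interpolant of $y\mapsto y^k/(2^kk!)$ on $[-k,k]$ with mesh size $(Q_1Q_2)^{-1}$. Its error is $\lesssim(Q_1Q_2)^{-2}$. Write $s=\sum_jc_j\sigma(\alpha_j)$ as in Lemma \ref{lem.uni} and let $D>0$ bound all $|\alpha_j|$. The function $\tau(y):=\sigma(y)-2\sigma(y-D)+\sigma(y-2D)$ equals $\sigma$ on $(-\infty,D]$ and vanishes outside $(0,2D)$. Define
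\begin{align*}
G(\bu):=\sum_{\beps\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\sum_{j=1}^{6Q_2}c_j\,\tau\Big(\alpha_j\big(\beps^\top\by(\bu)\big)+3D\,t(\bu)\Big).
\end{align*}
If $\bu\notin Z+(-1,1)^d$, then some $y_i(\bu)$ is zero, because all $\nu_p\geq1$. The terms with $\epsilon_i=1$ and $\epsilon_i=-1$ cancel, which proves (i). If $|t(\bu)|\geq1$, all arguments of $\tau$ have absolute value at least $2D$, which proves (ii). If $t(\bu)=0$, the inner sum is $s(\beps^\top\by(\bu))$, and (iii) follows from \eqref{eq.polar}.

The function $G$ is a linear combination of $18\cdot2^kQ_2$ terms $\sigma(A)$ with $A=\alpha_j(\beps^\top\by)+h$ and $h\in V$. It remains to check that Lemma \ref{lem.glue} applies to each $A$ with $\kappa=2P$. Write $\alpha$ for $\alpha_j$ and extend it from $[-k,k]$ to a $P$-periodic piecewise linear function with knots in $Q_1^{-1}\Z$. Let the color of the interval $[j_p,j_p+1]$ on the $p$-th axis record $j_p$ modulo $P$ and whether $j_p\in Z_p+\{-1,0,1\}$. On the unit cube with lower corner $\bj$, each $y_i$ equals $0$, $u_p-j_p$ or $1-(u_p-j_p)$, and the color determines which. So on this cube
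\begin{align*}
\beps^\top\by(\bu)=\bw^\top\bu+(c-\bw^\top\bj),
\end{align*}
where $\bw\in\{-r,\ldots,r\}^d$ and $c\in\Z$ depend only on the color. The residue $c'$ of $c-\bw^\top\bj$ modulo $P$ also depends only on the color. On all cubes of one color, $A$ therefore agrees with $\alpha(\bw^\top\bu+c')+h(\bu)$, which is an element of $V$.
\end{proof}

We now combine the gates with Theorem \ref{thm.KA}. Storing one coefficient in each table entry would miss the logarithm in \eqref{eq.rate}. Following an idea from the study of threshold networks \cite{Maass,Sakurai}, we let each gate carry a pattern of about $\log m$ bits and use its table to say \emph{where} the pattern is placed. Set
\begin{align*}
n_m:=\frac{m^{d/2}}{\sqrt{\log_2(2m)}}.
\end{align*}

\begin{lem}\label{lem.bits}
Let $d\geq2$. For positive integers $m,Q_1,Q_2$ there are a first layer $V$ of size $\lesssim n_m+mQ_1$ and an integer $n\lesssim n_mQ_2$ such that every function
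\begin{align}
S(\bu)=\sum_{\bz\in\{0,\ldots,m\}^d}v_\bz\,\varphi_\nu(\bu-\bz),\qquad v_\bz\in\{0,1\},
\label{eq.S}
\end{align}
has uniform distance $\lesssim(Q_1Q_2)^{-2}$ from $\Sigma_n(V)$ on $[0,m]^d$.
\end{lem}

\begin{proof}
After splitting $S$ into $P^d$ parts, we may assume that $v_\bz=0$ outside $\bz^0+P\Z^d$, where $\bz^0\in\{0,\ldots,P-1\}^d$. Within this class the cubes $\bz+[-1,1]^d$ are disjoint. If $m$ is below a threshold depending only on $d$, we use one gate with $Z=\{\bz\}$ and $t=0$ for each nonzero coefficient. So let $m$ be large.

{\it Rows and blocks.} Put
\begin{align*}
b:=\lfloor\tfrac14\log_2m\rfloor,\quad H:=\lceil\sqrt m\,b^{-1/(2d)}\rceil,\quad\ell:=\lceil dHb^{1/d-1}\rceil,\quad T:=8b\ell.
\end{align*}
Then $T\geq8dHb^{1/d}$, and
\begin{align}
HT>m,\qquad T^d/b\asymp H^d\asymp n_m,\qquad\mu:=\ell2^{-b}\geq m^{1/4}/b.
\label{eq.par}
\end{align}
Consider the indices
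\begin{align}
\bz=\bz^0+P(T\ba+\bc),\qquad\ba\in\mA,\quad\bc\in\{0,\ldots,T-1\}^d.
\label{eq.index}
\end{align}
They include all indices with $v_\bz=1$. We set $v_\bz=0$ for those outside $\{0,\ldots,m\}^d$. Write
\begin{align*}
c_1=eb\ell+(i-1)b+(s-1),\qquad0\leq e\leq7,\quad1\leq i\leq\ell,\quad1\leq s\leq b.
\end{align*}
We call $(e,c_2,\ldots,c_d)$ the \emph{row} of $\bz$, $i$ its \emph{block} and $s$ its \emph{position}. There are $8T^{d-1}$ rows.

In the variable $\bxi:=(\bu-\bz^0)/(PT)$, the cube $\bz+[-1,1]^d$ has center $\ba+\bc/T$ and side length $2/(PT)\leq1/T$. For each row there is thus a box $R\subset[-1,1]^d$ such that all cubes of this row with leading digits $\ba$ lie in $\ba+R$. Its first side has length at most $b\ell/T=1/8$ and the others at most $1/T\leq1/(8dH)$, as required in Theorem \ref{thm.KA}. Let $V$ be the sum of $V^0$ and $V_H$, the latter taken in the variable $\bxi$. By \eqref{eq.par}, it has the asserted size. It also contains a function $\iota(u_1)$ with integer knots that equals the block of $\bz$ on each interval $[z_1-1,z_1+1]$.

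{\it Balancing the patterns.} Fix a row. Let $v(\ba,i)\in\{0,1\}^b$ list, in the order of their positions, the coefficients in this row with leading digits $\ba$ and block $i$. Draw $\rho_1,\ldots,\rho_\ell$ independently and uniformly from $\{0,1\}^b$. With $\oplus$ denoting addition modulo two, define
\begin{align*}
B(\ba,\pi):=\{i:\ v(\ba,i)=\pi\oplus\rho_i\},\qquad\pi\in\{0,1\}^b.
\end{align*}
For each $\ba$, these sets partition $\{1,\ldots,\ell\}$. Each has a binomially distributed size with mean $\mu$. By Chernoff's inequality, the probability that one of the $H^d2^b$ sets has more than $2\mu$ elements is at most $H^d2^b\exp(-\mu/3)$. By \eqref{eq.par} this is less than one for large $m$. Fix $\rho_1,\ldots,\rho_\ell$ such that all sets have at most $2\mu$ elements.

{\it The gates.} For the fixed row, we use one gate for each pair $(\pi,q)$ with $\pi\in\{0,1\}^b$ and integer $1\leq q\leq2\mu$. Its set $Z$ consists of the indices in the row, with arbitrary $\ba$, whose block $i$ and position $s$ satisfy $(\pi\oplus\rho_i)_s=1$. The row is a product set and the additional condition involves only $z_1$, so $Z$ is a product set. The test function is $t:=\iota-h$. Here $h$ is given by Theorem \ref{thm.KA} for the box $R$ of the row and the table that maps $\ba$ to the $q$-th element of $B(\ba,\pi)$, or to $0$ if there is none. Over all rows we use at most $8T^{d-1}\cdot2\ell=2T^d/b\lesssim n_m$ gates. Their sum $g$ lies in $\Sigma_n(V)$ with $n\lesssim n_mQ_2$.

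Let $\bu\in[0,m]^d$. If $\bu$ lies in no cube $\bz+(-1,1)^d$ with $\bz$ as in \eqref{eq.index}, then $g(\bu)=S(\bu)=0$ by Lemma \ref{lem.gate}(i). Otherwise this $\bz$ is unique. Let $\ba$, $i$ and $s$ be its leading digits, block and position. The gates of all other rows vanish at $\bu$ by (i). For the gates in the row of $\bz$, the value $t(\bu)$ is an integer. It is zero for exactly one pair $(\pi,q)$, namely the one for which $i$ is the $q$-th element of $B(\ba,\pi)$. All other gates vanish by (ii). For the remaining gate $(\pi\oplus\rho_i)_s=v_\bz$, so that $\bz\in Z$ if and only if $v_\bz=1$. By (iii), $g(\bu)$ differs from $v_\bz\varphi_\nu(\bu-\bz)=S(\bu)$ by $\lesssim(Q_1Q_2)^{-2}$.
\end{proof}

We can now prove the main result. Part (iii) is essentially known \cite{DDFHP} and is included for comparison.

\begin{thm}\label{thm.main}
Let $\beta>0$ and $N\geq2$.
\begin{itemize}
\item[(i)] If $d\geq3$, then $E_N\asymp(N^2\log N)^{-\beta/d}+N^{-4}$.
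\item[(ii)] If $d=2$ and $\beta\neq4$, then
\begin{align*}
(N^2\log N)^{-\beta/2}+N^{-4}\lesssim E_N\lesssim N^{-\beta}+N^{-4}.
\end{align*}
For $\beta=4$ this holds with an additional factor $\log^9N$ on the right.
\item[(iii)] If $d=1$, then $E_N\asymp N^{-2\beta}+N^{-4}$.
\end{itemize}
In all upper bounds, the first hidden layer can be chosen independently of $f$.
\end{thm}

\begin{proof}
In part (A) we expand $f$ in functions of the form \eqref{eq.S}. Part (B) distributes the units among the terms and part (C) bounds the resulting error. The lower bounds are proved in part (D).

Since $E_N\leq1$, it suffices to obtain the upper bounds with networks of width $\lesssim N$. For $d=1$, piecewise linear interpolation with mesh size $N^{-2}$ has error $\lesssim N^{-2\min(\beta,2)}$, and Lemma \ref{lem.uni} applies with $Q_1=Q_2=N$. In (A)--(C) we can therefore assume $d\geq2$.

{\it (A):} Let $I_mf$ be the function that, on each cube of the grid with mesh size $1/m$, is the tensor product Lagrange interpolant of $f$ at $r+1$ equispaced nodes per coordinate, endpoints included. It is continuous. Comparison with a Taylor polynomial on each cube gives $\|f-I_mf\|_\infty\lesssim m^{-\beta}$. Hence $f=\sum_{j\geq0}f_j$ with $f_0:=I_1f$, $f_j:=I_{2^j}f-I_{2^{j-1}}f$ and $\|f_j\|_\infty\lesssim2^{-j\beta}$.

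The functions $\Lambda(u-z)^\nu\Lambda(u-z-1)^{r-\nu}$ with $0\leq z\leq m$ and $1\leq\nu\leq r$ span the continuous piecewise polynomials of degree at most $r$ on $[0,m]$ with integer knots. Those that do not vanish on a given unit interval restrict to its Bernstein basis, up to normalization. Taking tensor products, $f_j$ is a linear combination of the functions $\varphi_\nu(2^j\bx-\bz)$. By equivalence of norms on a single cube, the coefficients can be taken to be bounded by $C2^{-j\beta}$, with $C=C(d,\beta)$. We divide them by this bound, split them into positive and negative parts, and expand both in base two. This yields
\begin{align}
f(\bx)=C\sum_{j\geq0}\sum_{i\geq1}2^{-j\beta-i}S_{ij}(2^j\bx),
\label{eq.expansion}
\end{align}
where each $S_{ij}$ is a signed sum of $2r^d$ functions of the form \eqref{eq.S} with $m=2^j$. In particular $\|S_{ij}\|_\infty\lesssim1$.

{\it (B):} Let $J\geq0$ be the largest integer with $\max(n_{2^J},2^J)\leq N$. Since $n_{2^j}=2^{jd/2}/\sqrt{j+1}$, we have
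\begin{align}
2^{Jd}\asymp N^2\log N\quad\text{if }d\geq3,\qquad2^J\asymp N\quad\text{if }d=2.
\label{eq.J}
\end{align}
Keep the terms of \eqref{eq.expansion} with $j\leq J$ and $i\leq(\beta+1)(J-j)$. The uniform norm of the rest is
\begin{align}
\lesssim\sum_{j>J}2^{-j\beta}+\sum_{j\leq J}2^{-j\beta-(\beta+1)(J-j)}\lesssim2^{-J\beta}.
\label{eq.trunc}
\end{align}
Set $\omega_j:=(1+\min(j,J-j))^{-2}$ and $N_{ij}:=N\omega_j2^{-i/8}$. We approximate each retained $S_{ij}$ by Lemma \ref{lem.bits} with
\begin{align*}
m=2^j,\qquad Q_1=\lceil N_{ij}/2^j\rceil,\qquad Q_2=\lceil N_{ij}/n_{2^j}\rceil.
\end{align*}
This takes $\lesssim n_{2^j}+2^j+N_{ij}$ units in each hidden layer, and the first layer does not depend on $f$. We have $\sum_{i,j}N_{ij}\lesssim N$. Both $n_{2^j}$ and $2^j$ grow at least by the factor $\sqrt2$ when $j$ increases by one, so
\begin{align*}
\sum_{j\leq J}(J-j)(n_{2^j}+2^j)\leq2N\sum_{j\leq J}(J-j)2^{-(J-j)/2}\lesssim N.
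\end{align*}
The weighted sum of the approximations is thus a uniform limit of networks of width $\lesssim N$.

{\it (C):} Since $(Q_1Q_2)^{-2}\leq2^{j(d+2)}N_{ij}^{-4}$, the total error on the retained terms is at most a constant times
\begin{align*}
\sum_{j\leq J}\sum_{i\geq1}2^{-j\beta-i}\,2^{j(d+2)}N_{ij}^{-4}\lesssim N^{-4}\sum_{j\leq J}2^{j(d+2-\beta)}\omega_j^{-4}=:\Delta.
\end{align*}
If $\beta>d+2$, then $\omega_j^{-4}\leq(1+j)^8$ gives $\Delta\lesssim N^{-4}$. If $\beta\leq d+2$ and $d\geq3$, we use $N^{-4}\leq n_{2^J}^{-4}=(J+1)^22^{-2Jd}$ and obtain
\begin{align*}
\Delta\leq(J+1)^{11}\,2^{-J(d-2)}\,2^{-J\beta}\lesssim2^{-J\beta}.
\end{align*}
If $d=2$ and $\beta<4$, then $\omega_j^{-4}\leq(1+J-j)^8$ gives $\Delta\lesssim N^{-4}2^{J(4-\beta)}\leq N^{-\beta}$. If $d=2$ and $\beta=4$, then $\Delta\leq N^{-4}(J+1)^9$. Together with \eqref{eq.J} and \eqref{eq.trunc}, this proves the upper bounds.

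{\it (D):} The arguments are standard, see \cite{Yarotsky,SYZ22}. Restrict $g\in\mN_N$ to a line. The first hidden layer cuts the line into at most $N+1$ intervals, and the second adds at most $N$ knots to each of them. So $g$ has at most $(N+1)^2$ linear pieces. An affine function cannot approximate $x^2$ on an interval of length $\delta$ with error less than $\delta^2/8$. Taking for $f$ a small multiple of $x_1^2$ shows that $E_N\gtrsim N^{-4}$.

Next, fix a smooth function $\psi$ with support in $(-1/2,1/2)^d$ and $\psi(0)=1$. For a sufficiently small constant $c>0$, all functions $cm^{-\beta}\sum_{\bz\in\{0,\ldots,m\}^d}\pm\psi(m\bx-\bz)$ belong to $\mC^\beta$. If $E_N<cm^{-\beta}$, then $\mN_N$ realizes all sign patterns on $(m+1)^d$ points. By \cite{BHLM}, the signs of the ReLU networks with a given architecture having $W$ parameters and $L$ layers form a class of VC dimension $O(WL\log W)$. Hence $m^d\lesssim N^2\log N$. Choosing for $m$ the smallest integer that violates this bound gives $E_N\gtrsim(N^2\log N)^{-\beta/d}$. For $d=1$, the alternating sign pattern requires at least $m$ linear pieces. The choice $m=(N+1)^2+1$ then gives $E_N\gtrsim N^{-2\beta}$.
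\end{proof}

The VC argument in (D) applies to any fixed number of hidden layers. For $d\geq3$ and $\beta<2d$, the width required for accuracy $\varepsilon$ is therefore of the order
\begin{align*}
\frac{\varepsilon^{-d/(2\beta)}}{\sqrt{\log(1/\varepsilon)}}
\end{align*}
for two hidden layers and for every larger fixed depth. With one hidden layer there are only $\lesssim N$ parameters, and the same argument shows that width $\gtrsim\varepsilon^{-d/\beta}/\log(1/\varepsilon)$ is necessary. The whole improvement in the rate thus occurs at the second layer. For $\beta\geq2d$ the term $N^{-4}$ dominates, and the deeper networks of \cite{Nagler} are strictly better. So the condition $\beta<2d$ is sharp.

The gap for $d=2$ has a concrete origin. Our first layer contains all hyperplanes of the grid with mesh size $1/m$, which forces $m\lesssim N$. For $d\geq3$ this restriction is harmless. In the plane, the lower bound corresponds to $m\asymp N\sqrt{\log N}$. We do not know the exact logarithmic factor for $d=2$ and $\beta\leq4$. We also do not know whether \eqref{eq.rate} can be attained with polynomially bounded weights, as the proof of Lemma \ref{lem.discrete} gives no such bound on the outer functions.

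\section{Related literature}\label{sec.lit}

The closest constructions are those in \cite{SH} and \cite{SYZ19}. Both first compute the address of the grid cell that contains the input and then apply a univariate function to this address. The network in \cite{SH} is designed to have an optimal number of parameters, and its last hidden layer has a unit for every cell. In \cite{SYZ19} the univariate function is spread over two layers, which gives three hidden layers in total. From \cite{SH} we take the encoding of digits in a sum whose values are separated by gaps, together with the linear interpolation of the outer function across the gaps. The difference is that our network never computes the full address.

Networks with two hidden layers have long been linked to the KA representation. The sigmoidal construction in \cite{Kurkova} uses more units than there are grid cells. In \cite{MaiorovPinkus} a bounded number of units suffices, for an activation function built for this purpose. It is also known that two hidden layers of width $N$ can interpolate of the order of $N^2$ data points \cite{Huang,YSJ}. These interpolation results do not control the network between the points.

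Lemma \ref{lem.discrete} is dual to the statement that a function on a lattice box is determined by certain discrete projections. Such uniqueness questions belong to discrete tomography \cite{Katz}, where generating polynomials are an established method \cite{HajduTijdeman}. Letting weights select the locations of fixed bit patterns underlies the superlinear VC bounds for threshold networks by Maass \cite{Maass} and Sakurai \cite{Sakurai}. It goes back to circuit constructions of Ne\v{c}iporuk and Lupanov. Lemma \ref{lem.bits} carries this device over from finite point sets to uniform approximation.

The polarization identity is a common way to multiply with one hidden layer \cite{LTR}, and approximate products that vanish exactly when a factor does appear in \cite{Yarotsky}. A multiscale expansion with quantized coefficients, as in \eqref{eq.expansion}, is used for very deep networks in \cite{Siegel}.

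\end{document}
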